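# The size of linear programs for inverse median problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse $p$-median problem, nonnegative customer weights are changed at minimum cost so that $p$ given suppliers become optimal. For $m$ possible suppliers, the known linear program has about $\binom mp$ constraints. We study how far auxiliary variables can reduce this number when the description of the feasible weights depends only on the distances and the given suppliers. For every $p\ge2$ we construct discrete instances in Euclidean 3-space that need $9^{-p}\binom mp$ inequalities. For fixed $p$, we construct graphs with $N$ vertices and unit edge lengths that need $\Omega(N^p)$ inequalities. For $N$ points in the plane, the best possible exponent is $\Theta(\sqrt p)$. This holds for the discrete problem under every $l_r$-norm and for the continuous problem under the $l_1$- and $l_\infty$-norms. For the discrete problem in Manhattan 3-space and large $p$, the exponent of $m$ lies between $\lfloor p/2\rfloor$ and $(1-c)p$, where $c>0$. The lower bounds use no complexity assumption.

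*MSC:* 90B80; 90B85; 90C05; 90C57

*Keywords:* Location problem; $p$-Median; Inverse optimization; Extended formulation; Lower bound

## 1. Introduction and problem statement

In 2004, Burkard, Pleschiutschnig and Zhang [3] asked for the cheapest change of customer weights that turns $p$ given suppliers into a $p$-median. They solved the case $p=1$ greedily on trees and in the Manhattan plane. For general $p$ they gave a linear program with one constraint per competing set of suppliers, and they noted that this confines the method to small $p$. Later work with variable weights has mostly concerned one supplier, for example on a cycle [4] or in the Euclidean plane [2]. We are not aware of an earlier lower bound on the size of linear programs for this problem.

Yannakakis [15] related the size of linear programs with auxiliary variables to coverings of matrices by rectangles. Fiorini et al. [7] derived exponential lower bounds from the unique disjointness matrix, and Kaibel and Weltge [9] found a short inductive proof. Gajarský et al. [8] proved a bound with exponent $\Omega(\sqrt k)$ for independent sets of size $k$.

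For the ordinary discrete Euclidean $p$-median problem, Cohen-Addad et al. [5] showed that the Exponential Time Hypothesis excludes running time $f(p)N^{o(p)}$ in dimension four. When customers may pay penalties, they excluded this time in dimension three and time $f(p)N^{o(\sqrt p)}$ in the plane. They also gave an $N^{O(\sqrt p)}$ algorithm in the plane, using the Voronoi separators of Marx and Pilipczuk [14]. For recent work on such running times see [16,17].

In this paper we prove that the exponent of the program in [3] is optimal in graphs and in Euclidean 3-space. We also show that it can be lowered in the plane and under polyhedral norms. Our lower bounds concern the size of linear programs, not the running time of arbitrary algorithms.

Let $U$ be a set of $n$ customers and $V$ a set of possible suppliers. In the *discrete* problem, $|V|=m\ge p$ and we put $N:=|U\cup V|$. In the *continuous* problem, $V$ is the whole space and $N:=n\ge p$. For $S\subseteq V$ let
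$$d(u,S):=\min_{s\in S}d(u,s),\qquad F_w(S):=\sum_{u\in U}w_u\,d(u,S).$$
A prescribed $p$-set $S^*$ is a $p$-median exactly for the weights in the cone
$$K:=\{w\ge0 \mid F_w(S^*)\le F_w(S)\text{ for all }S\subseteq V,\ |S|=p\}.\tag{1}$$

**Inverse $p$-median problem.** *Given initial weights, bounds $\underline w\le\bar w$, and costs per unit of increase and decrease, find a cheapest change of the weights to some $w\in K$ with $\underline w\le w\le\bar w$.*

A *formulation* is a system of linear equations and inequalities, in $w$ and any auxiliary variables, whose solution set projects onto $K$. Its coefficients may be arbitrary real numbers. Its *size* is the number of inequalities, and $\operatorname{xc}(K)$ denotes the least size.

Adding $O(n)$ constraints to a formulation gives a linear program for the inverse problem. The program of [3] arises in this way from (1). Conversely, suppose that a linear system is solvable exactly when the inverse problem is feasible, and that the initial weights and bounds enter it only affinely, on the right-hand side. Setting all three equal to a variable vector $w\ge0$ gives a formulation.

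The table summarizes our results. The middle column holds for every $p\ge2$ and for arbitrarily large instances. The first two upper bounds are those of [3], and $c>0$ and $p_0$ are absolute constants.

| Setting | Some instances need | All instances admit |
|---|---|---|
| Graphs, $U=V$ | $(N/(20p^2))^p$ | $N+\binom Np$ |
| Euclidean $\mathbb R^3$, discrete | $9^{-p}\binom mp$ | $n+\binom mp$ |
| Manhattan $\mathbb R^3$, discrete | $(m/(3p))^{\lfloor p/2\rfloor}$ | $n+m^{(1-c)p}$ for $p\ge p_0$ |
| Plane: discrete $l_r$, or continuous $l_1$, $l_\infty$ | $(N/(405p))^{\lfloor\sqrt p\rfloor/4}$ | $N^{O(\sqrt p)}$ |

Section 2 develops the counting argument and applies it to graphs. Section 3 gives a geometric construction for general norms and then treats the plane. Section 4 treats three dimensions and polyhedral norms.

## 2. The inverse $p$-median problem in graphs

Write $[q]:=\{1,\dots,q\}$, where always $q\ge2$. For $x\in[q]^k$ and a tuple $Z=(Z_1,\dots,Z_k)$ of subsets of $[q]$, let
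$$h(x,Z):=|\{c\in[k]\mid x_c\in Z_c\}|.$$
Call a set $\mathcal R$ of pairs $(x,Z)$ *admissible* if $h(x,Z)=0$ and $h(x,Z')\ne1$ for all $(x,Z),(x',Z')\in\mathcal R$.

This is a lopsided form of unique disjointness. Lower bounds for lopsided disjointness appear in [10, Section 7.2]. We need the exponent $k$ without any loss, and we obtain it by adapting the induction of [9].

**Lemma 2.1.** *An admissible set has at most $2^{qk}$ elements.*

**Proof.** The case $k=0$ is trivial. For $k\ge1$, split each member of $\mathcal R$ into its *prefix*, consisting of the first $k-1$ coordinates of $x$ and $Z$, and its *ending* $(x_k,Z_k)$.

For $T\subseteq[q]$, let $\mathcal R_T$ consist of the prefixes that have an ending $(b,Y)$ with $b\notin T$ and $Y\subseteq T$. Any two such endings $(b,Y),(b',Y')$ satisfy $b\notin Y'$. The last coordinate therefore contributes nothing to $h$, and $\mathcal R_T$ is admissible.

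Fix a prefix, and let $A$ be the set of all $b$ occurring in its endings. The prefix itself has $h=0$, so admissibility gives $A\cap Y=\emptyset$ for each of its endings $(b,Y)$. Assign to this ending the set
$$T:=Y\cup(A\setminus\{b\}).$$
Then the prefix belongs to $\mathcal R_T$. Moreover, $T$ determines the ending, because $Y=T\setminus A$ and $\{b\}=A\setminus T$. By induction,
$$|\mathcal R|\le\sum_{T\subseteq[q]}|\mathcal R_T|\le2^q\,2^{q(k-1)}.\qquad\square$$

We add a symbol $0$, which will describe the prescribed suppliers. For $x\in\{0,\dots,q\}^k$ define
$$f_Z(x):=\Big(\sum_{c=1}^k z_c(x_c)-1\Big)^2,\qquad 
z_c(b):=\begin{cases}1/k,&b=0,\\ 1,&b\in Z_c,\\ 0,&\text{otherwise.}\end{cases}$$
Thus $f_Z\ge0$, $f_Z(0)=0$, and $f_Z(x)=(h(x,Z)-1)^2$ on $[q]^k$. Also, $f_Z$ is a sum of terms that depend on at most two coordinates each.

**Lemma 2.2.** *Let $S_x$, $x\in\{0,\dots,q\}^k$, be $p$-sets of suppliers. Suppose that for every $Z$ there are weights $w^Z\ge0$ with*
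$$F_{w^Z}(S_x)=\min_{|S|=p}F_{w^Z}(S)+f_Z(x)\quad\text{for all }x.\tag{2}$$
*Then $\operatorname{xc}(K)\ge(q/2)^k$ for $S^*:=S_0$.*

**Proof.** We use the covering argument of [15]. Consider a formulation with inequalities $\sigma_1\ge0,\dots,\sigma_R\ge0$, where the $\sigma_j$ are affine functions. By (2), $w^Z\in K$, so $w^Z$ extends to a solution $\xi^Z$.

For $x\in[q]^k$, the linear function $F_w(S_x)-F_w(S^*)$ has minimum $0$ on $K$. By linear programming duality it equals $\sum_j\mu_{xj}\sigma_j$ on the solution set, for some $\mu_{xj}\ge0$. Hence
$$(h(x,Z)-1)^2=\sum_{j=1}^R\mu_{xj}\,\sigma_j(\xi^Z).$$
It follows that the sets
$$\mathcal R_j:=\{(x,Z)\mid h(x,Z)=0,\ \mu_{xj}>0,\ \sigma_j(\xi^Z)>0\}$$
are admissible and cover all $(q2^{q-1})^k$ pairs with $h=0$. Lemma 2.1 gives $R\ge(q/2)^k$. $\square$

**Remark.** The proof still works if the condition $w\ge0$ is dropped from (1). Thus all our lower bounds also hold for the problem with weights of either sign considered in [3].

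Now let $p\ge2$ and $k=2p$. As in [8], we let one vertex encode several coordinates. Our graph has unit edge lengths and three kinds of vertices.

- For each $i\in[p]$ there is a *group* of $(q+1)^2$ vertices, one for each assignment of values to $x_{2i-1}$ and $x_{2i}$. All groups together form one clique.
- For $1\le c<c'\le2p$ and $b,b'\in\{0,\dots,q\}$ there is a *test vertex*. Its neighbors are the group vertices that assign a value other than $b$ to $x_c$, or a value other than $b'$ to $x_{c'}$.
- Each group has three *guards*, adjacent exactly to the vertices of that group.

The number of vertices is $N=2p^2(q+1)^2+3p\le5p^2q^2$. Let $S_x$ consist of the $p$ group vertices that agree with $x$.

A test vertex has distance $2$ from $S_x$ if $(x_c,x_{c'})=(b,b')$, and distance $1$ otherwise. Up to an additive constant, $f_Z$ is a nonnegative combination of the indicator functions of these events. We use its coefficients as the weights of the test vertices. Group vertices get weight $0$ and guards get weight $B$. Then $F_w(S_x)=3pB+C+f_Z(x)$, where $C$ is independent of $x$ and $B$.

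Any other $p$-set $S$ misses $j\ge1$ groups and contains at most $j$ guards. A guard outside $S$ has distance at least $1$ from $S$, and at least $2$ if its group is missed. The distances of the guards therefore sum to at least $3p+3j-2j\ge3p+1$. For large $B$ we obtain (2), and Lemma 2.2 yields the following result.

**Proposition 2.3.** *For all $p,q\ge2$ there is an instance on a graph with $N=2p^2(q+1)^2+3p$ vertices and unit edge lengths, every vertex being a customer and a possible supplier, such that*
$$\operatorname{xc}(K)\ge(q/2)^{2p}\ge\big(N/(20p^2)\big)^p.$$

## 3. Inverse $p$-median problems in the plane

In a space of fixed dimension we cannot choose distances freely. Instead, we confine each supplier to a short segment and let neighboring suppliers interact through customers near their bisector. The next two lemmas will also be used in Section 4.

Let $H$ be a graph on $[p]$ without isolated vertices, and let $L$ be a finite set of *labels*. A function on $L^p$ is *$H$-local* if it has the form $\sum_{ij\in E(H)}f_{ij}(a_i,a_j)$.

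We say that an instance *realizes* $(H,L)$ if it has distinct suppliers $v_{i,b}$, $i\in[p]$, $b\in L$, with the following property. Put $S(a):=\{v_{1,a_1},\dots,v_{p,a_p}\}$. Then for every $H$-local $f$ there are weights $w\ge0$ such that $F_w(S(a))-f(a)$ is independent of $a$ and some $S(a)$ is a $p$-median.

The first lemma uses the familiar device of representing a variable by a connected subgraph, see [13].

**Lemma 3.1.** *Let $H_1,\dots,H_k$ be nonempty connected subgraphs of $H$, any two of which share a vertex or are joined by an edge. Suppose that each vertex lies in at most $t$ of them. If an instance realizes $(H,\{0,\dots,q\}^t)$, then $\operatorname{xc}(K)\ge(q/2)^k$ for a suitable $S^*$.*

**Proof.** At each vertex of $H_c$, reserve one coordinate of the label as a copy of $x_c$. Let $a(x)$ be the labeling in which the copies have the values given by $x$ and all unused coordinates are $0$.

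Each term of $f_Z$ can be evaluated from copies at one vertex or at two adjacent vertices. This gives an $H$-local function. Add a large penalty whenever the copies of $x_c$ at the ends of an edge of $H_c$ differ. If no penalty is paid, all copies of each $x_c$ agree. Hence the resulting $H$-local function $f$ is nonnegative and satisfies $f(a(x))=f_Z(x)$. Lemma 2.2 applies with $S_x:=S(a(x))$. $\square$

Fix a norm on $\mathbb R^D$, distinct *sites* $P_1,\dots,P_p$, and unit vectors $e_1,\dots,e_p$. A point $y$ is a *contact* of $i$ and $j$ if the following conditions hold:

- $\|y-P_i\|=\|y-P_j\|<\|y-P_l\|$ for all $l\ne i,j$;
- the norm is differentiable at $y-P_i$ and $y-P_j$, with distinct gradients $g_i$ and $g_j$;
- the numbers $\alpha:=\langle g_i,e_i\rangle$ and $\beta:=\langle g_j,e_j\rangle$ are nonzero.

The *sign* of the contact is the sign of $\alpha\beta$.

**Lemma 3.2.** *Suppose that every edge of $H$ has contacts of both signs, and let $|L|=\ell\ge2$. Then $(H,L)$ is realized by a discrete instance in this normed space with*
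$$V\subseteq U,\qquad m=p\ell,\qquad n=p\ell+2|E(H)|\ell^2.$$
*If the norm is $l_1$ and the $e_i$ are coordinate vectors, then the continuous instance with the same customers also realizes $(H,L)$.*

**Proof.** Let $L=[\ell]$, and select one contact of each sign for every edge. Choose numbers $0<t_{i,1}<\dots<t_{i,\ell}<1$, and write $t_i$ for the function $a\mapsto t_{i,a_i}$. By avoiding finitely many hyperplanes, we can ensure that for each selected contact the function
$$\lambda:=\alpha t_i-\beta t_j$$
takes $\ell^2$ distinct values.

For a small $\varepsilon>0$, the suppliers are $v_{i,b}:=P_i+\varepsilon t_{i,b}e_i$. Each of them is also a customer. For every selected contact $y$, choose a vector $\eta$ with $\langle g_i-g_j,\eta\rangle=1$, and add the customers $y+\varepsilon\tau\eta$, where $\tau$ runs through the values of $\lambda$.

*Step 1: Every $H$-local function occurs.* For small $\varepsilon$ we have
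$$d(v_{i,b},S(a))=\varepsilon\,|t_i-t_{i,b}|.\tag{3}$$
A customer $u=y+\varepsilon\tau\eta$ is served by $v_{i,a_i}$ or $v_{j,a_j}$. With $\rho:=\|y-P_i\|$, its distances to them are
$$\rho+\varepsilon(\tau\langle g_i,\eta\rangle-\alpha t_i)+o(\varepsilon)
\quad\text{and}\quad
\rho+\varepsilon(\tau\langle g_j,\eta\rangle-\beta t_j)+o(\varepsilon).$$
Their difference is $\varepsilon(\tau-\lambda)+o(\varepsilon)$. Hence
$$d(u,S(a))=C_u-\frac\varepsilon2\big(\alpha t_i+\beta t_j+|\lambda-\tau|\big)+o(\varepsilon),\tag{4}$$
where $C_u$ does not depend on $a$.

Let $\mathcal F$ be the finite-dimensional space of $H$-local functions modulo constants. The functions $a\mapsto d(u,S(a))/\varepsilon$, $u\in U$, lie in $\mathcal F$ and converge there as $\varepsilon\to0$. We claim that the convex cone $\mathcal C$ generated by their limits is all of $\mathcal F$.

On a finite set $\Lambda\subset\mathbb R$, every convex function equals a constant plus a nonnegative combination of the functions $|\cdot-\tau|$, $\tau\in\Lambda$. Indeed, the inner points of $\Lambda$ supply the breakpoints of its linear interpolation, and the two extreme points supply linear terms of either sign.

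By (3), $\mathcal C$ therefore contains all convex functions of $t_i$, including $\pm t_i$. By (4) it then contains each $-|\lambda-\tau|$, and so all concave functions of $\lambda$.

Consider the two contacts of an edge $ij$, marked by $+$ and $-$. Their signs are opposite, so the mixed terms cancel in
$$\frac{\lambda_+^2}{|\alpha_+\beta_+|}+\frac{\lambda_-^2}{|\alpha_-\beta_-|}=c_1t_i^2+c_2t_j^2,\qquad c_1,c_2>0.$$
Since $t_i^2$, $t_j^2$ and $-\lambda_-^2$ belong to $\mathcal C$, so does $\lambda_+^2$.

Every function of $(a_i,a_j)$ can be written as a polynomial $\psi(\lambda_+)$, because $\lambda_+$ determines $(a_i,a_j)$. For large $M$, the function $\psi(s)-Ms^2$ is concave on the interval spanned by the values of $\lambda_+$. Thus $\psi(\lambda_+)\in\mathcal C$, which proves the claim.

The claim says that $0$ is an interior point of the convex hull of the finitely many limits. This property survives small perturbations. Hence, for every sufficiently small $\varepsilon$ and every $H$-local $f$, there is $w'\ge0$ such that $F_{w'}(S(a))-f(a)$ is constant.

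*Step 2: Some $S(a)$ is a discrete $p$-median.* Put
$$A(S):=\sum_i\big(d(v_{i,1},S)+d(v_{i,\ell},S)\big),\qquad A_0:=\sum_i\|v_{i,1}-v_{i,\ell}\|<p\varepsilon.$$
We may assume that the balls of radius $(p+1)\varepsilon$ around the sites are disjoint. Let $S\subset\mathbb R^D$ satisfy $|S|\le p$ and $A(S)\le A_0$. Then $S$ has exactly one point $s_i$ in the $i$th ball, and $s_i$ serves both $v_{i,1}$ and $v_{i,\ell}$. The triangle inequality now forces
$$\|v_{i,1}-s_i\|+\|s_i-v_{i,\ell}\|=\|v_{i,1}-v_{i,\ell}\|\quad\text{for all }i.\tag{5}$$

Obtain $w$ from $w'$ by adding $B$ to the weights of all $v_{i,1}$ and $v_{i,\ell}$. Since $A(S(a))=A_0$, the difference $F_w(S(a))-f(a)$ is still constant. In any fixed finite family of sets containing the $S(a)$, all minimizers of $F_w$ satisfy $A(S)\le A_0$ once $B$ is large. In the discrete problem they are therefore of the form $S(a)$.

*Step 3: The continuous Manhattan problem.* Let $\Gamma$ be the finite grid of all points each of whose coordinates agrees with that of some customer. Replacing each supplier by a coordinatewise weighted median of its customers shows that $\Gamma$ contains an optimal set of at most $p$ points, whatever the weights.

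For large $B$, Step 2 thus gives an optimal set satisfying (5). As $e_i$ is a coordinate vector, $s_i$ lies on the segment from $v_{i,1}$ to $v_{i,\ell}$.

At a contact $y$ involving $i$, differentiability means that no coordinate of $y-P_i$ vanishes. For small $\varepsilon$, the distance from a customer near $y$ to $s_i$ is therefore affine along the segment. The only other customers that $s_i$ can serve are the $v_{i,b}$. Thus, between consecutive points $v_{i,b}$, the cost is a nonnegative combination of minima of affine functions of $s_i$, and so it is concave. We can move the $s_i$ one after another to points $v_{i,b}$ without raising the cost. $\square$

Consider now the plane with an $l_r$-norm, $1\le r<\infty$, and let $k=\lfloor\sqrt p\rfloor$. Choose $p$ points of $\mathbb Z^2$ that include $[k]^2$ and induce a connected grid graph $H$. The site of $(i,j)$ is $(4i,4j)$. Its direction is horizontal if $i+j$ is even and vertical otherwise.

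Up to a translation and an exchange of the axes, two adjacent sites are $(0,0)$ and $(4,0)$. They are the only nearest sites of the points $(2,\pm1)$, and the gradients there have the sign patterns $(+,\pm)$ and $(-,\pm)$. Exactly one of the two directions is vertical. Hence these points are contacts of opposite signs.

Let $H_c$ be the union of row $c$ and column $c$ of $[k]^2$. Lemma 3.1 applies with $t=2$. Since $|E(H)|\le2p$, Lemma 3.2 uses $N\le5p(q+1)^4$ points. Finally, $q/2\ge(q+1)/3$, and the $l_\infty$-plane is isometric to the $l_1$-plane. We have proved the following.

**Proposition 3.3.** *For every $p\ge2$ and $1\le r\le\infty$ there are arbitrarily large discrete instances in the $l_r$-plane with*
$$\operatorname{xc}(K)\ge\big(N/(405p)\big)^{\lfloor\sqrt p\rfloor/4}.$$
*For $r\in\{1,\infty\}$ the same holds for the continuous problem.*

### 3.1. A formulation with exponent $O(\sqrt p)$

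For the upper bound we combine Voronoi separators [14,5] with the passage from dynamic to linear programs [12]. We make no attempt to keep the constants small. The following form of the separator idea is proved in the appendix.

**Lemma 3.4.** *Let $G$ be a connected planar graph with $N\ge3$ vertices and positive edge lengths. For each $k\ge1$ there is a family $\mathcal X_k$ of $N^{O(\sqrt k)}$ vertex sets with the following property. For every $k$-set $S$ of vertices there are $X\in\mathcal X_k$ and $S_1,S_2$ with*
$$S=S_1\cup S_2,\qquad|S_1\cap S_2|\le36\sqrt k,\qquad|S_1|,|S_2|\le\tfrac23k+54\sqrt k,$$
*such that each vertex in $X$ has a nearest member of $S$ in $S_1$, and each other vertex has one in $S_2$.*

**Proposition 3.5.** *For nonnegative weights, $\operatorname{xc}(K)\le N^{O(\sqrt p)}$ in each of these cases:*

(a) *$U$ and $V$ are sets of vertices of a connected planar graph with positive edge lengths, and $N$ counts all its vertices;*

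(b) *the problem is discrete and lies in the plane with any norm;*

(c) *the problem is continuous and lies in the plane with the $l_1$- or $l_\infty$-norm.*

**Proof.** (a) A *state* is a triple $(R,Q,k)$ with $R\subseteq U$, $Q\subseteq V$ and $\max(1,|Q|)\le k\le p$. Its value is
$$\Psi(R,Q,k):=\min\Big\{\sum_{u\in R}w_u\,d(u,S)\ \Big|\ Q\subseteq S\subseteq V,\ |S|=k\Big\}.$$
Fix a constant $k_0$ such that $\frac23k+54\sqrt k\le\frac34k$ for $k>k_0$. For such $k$, a *split* of the state is a pair of states $(R\cap X,Q_1,k_1)$ and $(R\setminus X,Q_2,k_2)$ with $X\in\mathcal X_k$ and
$$Q\subseteq Q_1\cup Q_2,\quad|Q_1\cup Q_2|\le|Q|+36\sqrt k,\quad k_1,k_2\le\tfrac34k,\quad k_1+k_2-|Q_1\cap Q_2|\le k.$$

We claim that the value of the state is the minimum, over its splits, of the sum of the two values. The union of optimal sets for the two parts contains $Q$ and has at most $k$ elements. Since $w\ge0$, no sum is smaller than $\Psi(R,Q,k)$. To attain equality, apply Lemma 3.4 to an optimal $S$ and take $k_i:=|S_i|$ and $Q_i:=(Q\cap S_i)\cup(S_1\cap S_2)$.

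Introduce a variable $\xi_\omega$ for each state $\omega$ reachable by splits from $(U,\emptyset,p)$. Impose $w\ge0$ and
$$\begin{aligned}
\xi_\omega&\le\xi_{\omega_1}+\xi_{\omega_2}&&\text{for each split }(\omega_1,\omega_2)\text{ of }\omega,\\
\xi_{(R,Q,k)}&\le\sum_{u\in R}w_u\,d(u,S)&&\text{for }k\le k_0,\ Q\subseteq S\subseteq V,\ |S|=k,\\
F_w(S^*)&\le\xi_{(U,\emptyset,p)}.
\end{aligned}$$
The first two lines imply $\xi\le\Psi$ by induction, and $\xi=\Psi$ satisfies them. So this system is a formulation.

At depth $j$ of the recursion, $k\le(3/4)^jp$. Hence the depth is $O(\log p)$, and the values of $\sqrt k$ along a branch sum to $O(\sqrt p)$. In particular, $|Q|=O(\sqrt p)$ throughout, and a state has at most $N^{O(\sqrt k)}3^{O(\sqrt p)}$ splits. A final state contributes at most $N^{k_0}$ inequalities. The total size is $N^{O(\sqrt p)}2^{O(\sqrt p\log p)}$, which is $N^{O(\sqrt p)}$ because $p\le N$.

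(b) Draw all segments between the given points and make their crossings vertices. Measure the edges with the norm. This plane graph has $O(N^4)$ vertices and preserves the given distances, so (a) applies.

(c) For $l_1$, apply (a) to the grid $\Gamma$ from Step 3 above, which has at most $n^2$ vertices. The set $S^*$ need not lie in $\Gamma$, since it enters only through the linear function $F_w(S^*)$. The $l_\infty$ case follows by isometry. $\square$

## 4. Inverse $p$-median problems in space

Points on the moment curve $\chi(t):=(t,t^2,t^3)$, $t>0$, have pairwise adjacent Euclidean Voronoi cells. This classical fact also underlies the reductions in [5]. We verify that every pair has contacts of both signs.

Let $P_i:=\chi(i)$ for $i\in[p]$, and let $e_i$ be the unit vector in the direction $\chi'(i)$. For $i<j$, take the four numbers
$$(\theta_1,\theta_2,\theta_3,\theta_4):=\big(i,\ i+\tfrac13,\ j,\ j\pm\tfrac13\big).$$
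Let $E_1,E_2$ be their first two elementary symmetric functions, and put
$$\pi(t):=(t^2+E_1t+1+E_1^2-E_2)\prod_{l=1}^4(t-\theta_l).$$
The quadratic factor is positive for $t>0$. The coefficients of $t^6,t^5,t^4$ in $\pi$ are $1,0,1$. Comparing the other four coefficients gives a point $y$ and a number $R$ with
$$\pi(t)=\|\chi(t)-y\|_2^2-R.$$

The polynomial $\pi$ vanishes at $i$ and $j$ and is positive at all other positive integers. Hence $R>0$, and $P_i,P_j$ are the only sites nearest to $y$. The gradients $(y-P_i)/\sqrt R$ and $(y-P_j)/\sqrt R$ are distinct.

Since $\pi'(t)=2\langle\chi(t)-y,\chi'(t)\rangle$, the product $\alpha\beta$ has the sign of $\pi'(i)\pi'(j)$. For both choices of $\theta_4$ we have $\pi'(i)<0$, whereas $\pi'(j)$ has the sign of $j-\theta_4$. Thus contacts of both signs exist.

Apply Lemma 3.2 to the complete graph with $\ell=q+1$, and Lemma 3.1 to its $p$ single vertices. Using $\binom mp\le(em/p)^p$ and $3e<9$, we arrive at the following result.

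**Proposition 4.1.** *For all $p,q\ge2$ there is a discrete instance in Euclidean $\mathbb R^3$ with $m=p(q+1)$ suppliers and at most $m^2$ customers such that*
$$\operatorname{xc}(K)\ge(q/2)^p\ge\big(m/(3p)\big)^p\ge9^{-p}\binom mp.$$

For fixed $p$, the program of [3] is therefore of optimal size on these instances, up to a constant factor.

### 4.1. The Manhattan metric and other polyhedral norms

**Proposition 4.2.** *For all $p,q\ge2$ there is a discrete instance in Manhattan $\mathbb R^3$ with $m=p(q+1)$ suppliers and $n\le m^2$ customers such that*
$$\operatorname{xc}(K)\ge\big(m/(3p)\big)^{\lfloor p/2\rfloor}\ge\big(\sqrt n/(3p)\big)^{\lfloor p/2\rfloor}.$$
*The same bound holds for the continuous problem with these customers.*

**Proof.** Let $k:=\lfloor p/2\rfloor$. Take the sites $P_i:=(4i,0,-4p)$, $i\in[k]$, with direction $(1,0,0)$, and $P'_j:=(0,4j,4p)$, $j\in[p-k]$, with direction $(0,1,0)$. For given $i,j$, define $y$ by
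$$y_1:=4i+1,\qquad y_2:=4j\pm1,\qquad y_3:=(y_1-y_2)/2.$$
Then $|y_3|<4p$. With $\rho:=4p+(y_1+y_2)/2$ we get, for all $i',j'$,
$$\|y-P_{i'}\|_1=\rho+|y_1-4i'|,\qquad\|y-P'_{j'}\|_1=\rho+|y_2-4j'|.$$
So exactly $P_i$ and $P'_j$ are nearest to $y$. The gradients are $(1,1,1)$ and $(1,\pm1,-1)$, and we have contacts of both signs.

Apply Lemma 3.2 to the complete bipartite graph with $\ell=q+1$. Then apply Lemma 3.1 with $t=1$, where $H_c$ is the edge $P_cP'_c$. $\square$

The exponent $p$ of Proposition 4.1 cannot be reached here when $p$ is large. The next result applies to the Manhattan and maximum norms in every fixed dimension. Its first step is a selection argument for points in boxes, of the kind studied in [1].

**Proposition 4.3.** *For every polyhedral norm there are $c>0$ and $p_0$ such that every discrete instance with nonnegative weights and $p\ge p_0$ satisfies $\operatorname{xc}(K)\le n+m^{(1-c)p}$.*

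**Proof.** Write $\|x\|=\max_{j\le J}|\psi_j(x)|$ with linear functions $\psi_j$. For $\sigma\in\{\pm1\}^J$, write $a\prec_\sigma b$ if $a\ne b$ and $\sigma_j\psi_j(b-a)\ge0$ for all $j$. This is a strict partial order.

Sort any given points by $\psi_1$, and apply the Erdős–Szekeres theorem on monotone subsequences [6] to $\psi_2,\dots,\psi_J$ in turn. This gives a constant $\rho\ge3$ such that any $\rho$ points contain a triple $a\prec_\sigma s\prec_\sigma b$ for some $\sigma$.

By double counting, a $p$-set $S$ with $p\ge\rho$ contains at least $\binom p3/\binom\rho3\ge(p/\rho)^3$ such triples. With $\kappa:=2^{-J}\rho^{-3}$, some pair $(s,\sigma)$ occurs in at least $\kappa p^2$ of them. Then at least $t:=\lceil\kappa p\rceil$ points of $S$ lie below $s$, and at least $t$ lie above it. So there is a partition $S=Q\cup A\cup B$ with $s\in Q$, $|A|=|B|=t$, and $a\prec_\sigma s\prec_\sigma b$ for all $a\in A$, $b\in B$.

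Let
$$X(s,\sigma):=\{u\in U\mid\|s-u\|=\sigma_j\psi_j(s-u)\text{ for some }j\}.$$
If $u\in X(s,\sigma)$ and $b\in B$, then $\|b-u\|\ge\sigma_j\psi_j(b-u)\ge\|s-u\|$ for that $j$. Any other customer satisfies $\|u-s\|=\sigma_j\psi_j(u-s)$ for some $j$, and hence $\|u-a\|\ge\|u-s\|$ for all $a\in A$. Therefore
$$F_w(S)=\sum_{u\in X(s,\sigma)}w_u\,d(u,Q\cup A)+\sum_{u\notin X(s,\sigma)}w_u\,d(u,Q\cup B).\tag{6}$$
For arbitrary $Q,A,B\subseteq V$ of sizes $p-2t,t,t$, the right side of (6) is at least $F_w(Q\cup A\cup B)$. Its minimum over all choices is thus the optimal $p$-median cost.

For each $(Q,s,\sigma)$ with $|Q|=p-2t$ and $s\in Q$, introduce two variables $\xi,\xi'$. Bound $\xi$ from above by the first sum in (6) for every $t$-set $A$, and $\xi'$ by the second sum for every $t$-set $B$. Require $F_w(S^*)\le\xi+\xi'$. Together with $w\ge0$, this is a formulation of size at most
$$n+2^Jp\,m^{p-2t}(2m^t+1).$$
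For large $p$ this is at most $n+m^{(1-\kappa/2)p}$. $\square$

### 4.2. Outlook

In Manhattan $\mathbb R^3$ a gap remains between $\lfloor p/2\rfloor$ and $(1-c)p$, and our constant $c$ is very small. In the plane we have found the order of the exponent but not its leading constant. Both of our upper bounds use nonnegative weights, and we do not know whether they extend to weights of either sign.

## Appendix

We prove Lemma 3.4. We use the separator theorem of Lipton and Tarjan [11]: the nodes of a planar graph with $\nu$ nodes and nonnegative node weights can be partitioned into $A,B,C$ so that no edge joins $A$ to $B$, each of $A$ and $B$ has at most two thirds of the total weight, and $|C|\le\sqrt{8\nu}$.

*The family $\mathcal X_k$.* We may assume that $G$ is a simple plane triangulation, since adding very long edges changes no distance. Fix an order of the vertices. For each vertex $v$, fix an incident face $\varphi(v)$ and a shortest path tree $T_v$ rooted at $v$.

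A *chain* is the sum modulo 2 of an edge $uv$, the path from some vertex $s$ to $u$ in $T_s$, and the path from some vertex $s'$ to $v$ in $T_{s'}$. There are $O(N^3)$ chains.

For a set $Y$ of faces, let $\partial Y$ be the set of edges lying on exactly one face of $Y$. All degrees in $\partial Y$ are even, and $\partial Y$ determines $Y$ up to complementation. Let $\mathcal X_k$ consist of the sets $\varphi^{-1}(Y)$ for which $\partial Y$ is a sum of at most $18\sqrt k$ chains. Then $|\mathcal X_k|=N^{O(\sqrt k)}$.

*A small planar graph.* Let $S$ be a $k$-set. Let $c(v)$ be the first member of $S$ nearest to $v$, and call $c^{-1}(s)$ the *cell* of $s$. The path from $c(v)$ to $v$ in $T_{c(v)}$ stays in one cell, because a supplier preferred at a vertex of this path would also be preferred at $v$. These paths form a spanning forest $\Phi$ with $k$ trees, each containing one member of $S$.

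Let $G^*$ be the dual of $G$ without the edges dual to $\Phi$. It is connected because $\Phi$ has no cycle. It has $2N-4$ nodes, $2N-6+k$ edges, and maximum degree at most $3$. Give each node the weight equal to the number of $s\in S$ mapped to it by $\varphi$. The weights are at most $3$ and sum to $k$.

As long as some node has weight $0$ and degree at most $2$, contract an edge joining it to another node, keeping loops and parallel edges. Degrees and weights remain at most $3$, and the number of edges minus the number of nodes remains $k-2$.

In the final graph, every node of weight $0$ has degree $3$, and $\sum(\deg-2)=2k-4$. Unless the graph is a single node, each of the at most $k$ nodes of positive weight contributes at least $-1$ to this sum. So there are at most $4k$ nodes. The separator theorem gives a partition $A,B,C$ with $|C|\le6\sqrt k$.

*The set $X$.* Let $Y$ be the set of faces merged into nodes of $A$, and put $X:=\varphi^{-1}(Y)$. The edges of $\partial Y\setminus\Phi$ correspond to edges between $A$ and $C$, so there are at most $18\sqrt k$ of them. For each such edge $uv$, take the chain with $s=c(u)$ and $s'=c(v)$.

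The sum of these chains and $\partial Y$ is a subset of $\Phi$ in which only members of $S$ can have odd degree. A nonempty edge set in a forest has two vertices of degree $1$ in the same tree, whereas each tree of $\Phi$ contains only one member of $S$. Hence this sum is empty, and $X\in\mathcal X_k$.

Let $Q$ consist of the suppliers $c(u),c(v)$ used in these chains. Then $|Q|\le36\sqrt k$, and the edges of $\partial Y$ touch only cells of members of $Q$. Every other cell is connected and untouched by $\partial Y$, so its incident faces lie all in $Y$ or all outside $Y$. Such a cell is therefore contained in $X$ or disjoint from $X$.

Put $S_1:=Q\cup(S\cap X)$ and $S_2:=Q\cup(S\setminus X)$. Then $S_1\cap S_2=Q$. We have $c(v)\in S_1$ for $v\in X$, and $c(v)\in S_2$ for $v\notin X$. Finally, $|S\cap X|$ is the weight of $A$, which is at most $\frac23k$. Likewise $|S\setminus X|$ is the weight of $B\cup C$, which is at most $\frac23k+18\sqrt k$. The bounds on $|S_1|$ and $|S_2|$ follow. $\square$
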